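# The Vanishing Value of Speed in the Impulse–Regime Switching Game with Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the commodity game of Aïd, Campi, Li and Ludkovski, a producer moves a Brownian price by impulses and a consumer switches its drift. Ties go to the producer because he is the faster firm. We make speed explicit by letting each firm act only at the times of its own Poisson clock, and we ask what speed is worth. We assume fixed action costs and a compact set of impulse targets, and we consider Markov equilibria whose target law depends only on the regime.

In every such equilibrium, a firm with clock rate $\lambda$ gains at most $O(\lambda^{-\gamma})$, for any $\gamma<1/2$, from becoming infinitely fast, apart from one move at time zero. As both rates grow, in any proportion, equilibria converge along subsequences to a possibly randomized Markov profile. This profile is an exact equilibrium of the instantaneous game under every priority rule, provided priority may be waived. Unless the game starts in a race, the rule is never invoked. Such equilibria therefore exist for all parameter values, and preemption survives in them only as limit pricing that leaves the consumer indifferent. One connected component of the limit payoffs is approached by exact equilibria at all large speeds. An example shows that with price jumps, relative speed can have a first-order effect on every equilibrium.

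## 1 Introduction

A commodity producer can open or close capacity much sooner than his customers can adopt a substitute. One expects this to be a source of market power, since the producer can cut the price just as the customers are about to leave. Aïd et al. (2020) [1] model this vertical competition as a game between an impulse controller and a drift switcher. They represent the producer's speed by giving him priority when both firms act at once. Among the equilibria they compute is a preemptive one, and they conclude that the faster firm can lock in the slower one.

Priority rules are common in nonzero-sum impulse games; see Aïd et al. (2020) [2] and Zabaljauregui (2019) [17]. But a priority rule is only a substitute for a model of speed. It does not tell us which equilibria survive when reactions take a little time, or whether the faster firm gains anything. The verification approach of [1] also leaves open whether an equilibrium exists for given parameters.

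In this paper each firm receives opportunities to act at its own Poisson rate. The instruments remain those of [1], with fixed costs and a compact set of impulse targets. We prove three results on Markov equilibria.

1. *Becoming faster is worth almost nothing* (Theorem 1). The bound is uniform over all equilibria and all speeds of the rival.
2. *Every fast limit is an equilibrium under all priority rules at once* (Theorem 2), when priority may be waived. This holds even if one firm becomes infinitely faster than the other. The same limit is reached by approximate equilibria along any other sequence of diverging speeds.
3. *Some connected component of the limit payoffs is approached by exact equilibria, whatever the relative speeds* (Theorem 3).

Speed can only matter in a *race*, a state where both firms act and each strictly prefers to be first. Diffusion cannot carry the market into a race, because one firm would act slightly earlier. An action cannot carry it there either, because a firm that has just paid a fixed cost does not wish to pay it again at once. The first observation is the rent equalization argument of Fudenberg and Tirole (1985) [8].

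The difficulty is that the rewards for moving first and second are themselves equilibrium payoffs. These can develop discontinuities as the speeds grow, and no threshold structure is known in advance. Our main estimate shows that they become uniformly locally Lipschitz once each firm is given one opportunity at time zero.

Riedel and Steg (2017) [14] extend [8] to stochastic timing games and point out their sensitivity to jumps. Steg (2018) [16] studies discrete-time limits of preemption. Décamps et al. (2024) [6] and Christensen and Schultz (2024) [5] prove existence of randomized Markov equilibria in wars of attrition, where no firm strictly prefers to move first. We borrow their local-time strategies, and our notion of convergence is modeled on [6].

Poisson opportunities were introduced in optimal stopping by Dupuis and Wang (2002) [7]. For zero-sum stopping games see Liang and Sun (2019) [12] and Hobson et al. (2024) [9]. Relative speed does matter in the revision games of Calcagno et al. (2014) [4], which have a deadline, and in the trading model of Budish et al. (2015) [3], where news arrives in jumps. We know of no earlier result on the value of speed in a nonzero-sum impulse or switching game.

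Section 2 describes the games. Section 3 studies best responses and Section 4 the limit equilibria. Section 5 treats a lock-in example with and without jumps, and Section 6 concludes. The proofs are in Section 7.

## 2 The model

### 2.1 Description

The firms are the producer $p$ and the consumer $c$. We write $r$ for either firm and $s$ for its rival.

**Market conditions:** The state is $e=(x,i)\in E=\mathbb R\times\{+,-\}$, where $x$ is the price and $i$ the demand regime. The other regime is denoted by $j$, and $u^i(x)=u(x,i)$. Between actions,
$$dX_t=\mu_i\,dt+\sigma\,dW_t,\qquad \sigma>0 .$$
The producer can pay $\kappa>0$ to move the price to any point of a nonempty compact set $\mathcal T$. The consumer can pay $h_i>0$ to switch from $i$ to $j$. Whatever they do,
$$\sup_{t\le T}|X_t|\le |X_0|+\max_{y\in\mathcal T}|y|+T\max_i|\mu_i|+2\sigma\sup_{t\le T}|W_t|. \tag{1}$$

**Profit rates and objective functions:** The profit rates $\pi_p,\pi_c:E\to\mathbb R$ are continuous, bounded above and of polynomial growth. Each firm maximizes expected profit net of its action costs, discounted at rate $\beta>0$.

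**Reaction speeds:** Let $\lambda=(\lambda_p,\lambda_c)\in[1,\infty)^2$. In the game $G(\lambda)$, firm $r$ can act only at the times of an independent private Poisson process of rate $\lambda_r$. It may use each opportunity with any probability, so it chooses an action intensity in $[0,\lambda_r]$. We write $\lambda\to\infty$ when both coordinates diverge.

A *Markov strategy* is a Borel intensity $a_r:E\to[0,\lambda_r]$ together with, for the producer, two target laws $q^\pm$ on $\mathcal T$. The target law does not depend on the price before the impulse, which is payoff-irrelevant once $\kappa$ is paid.

**Remark 1.** The quadratic profits of [1] are covered, and all numerical examples in [1] have fixed costs. Unlike [1], we exclude proportional impulse costs and restrict the targets to a compact set, which may be arbitrarily large.

### 2.2 Equilibrium

Put $(\mathcal Lu)^i=\frac12\sigma^2(u^i)''+\mu_i(u^i)'-\beta u^i$. Given a continuation payoff $u$, let $M_ru$ be the payoff of firm $r$ when it acts, and $N_ru$ its payoff when the rival acts:
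$$(M_pu)^i=\max_{\mathcal T}u^i-\kappa,\qquad (N_pu)^i=u^j,\qquad (M_cu)^i=u^j-h_i,\qquad (N_cu)^i=\int u^i\,dq^i .$$
We drop the subscript when the firm is clear. The payoff with one extra opportunity at time zero is
$$\tilde u:=u\vee Mu .$$
With $H_p=\infty$ and $H_c=h_++h_-$, a direct computation gives
$$\tilde u-M\tilde u=(u-Mu)^+\wedge H_r. \tag{2}$$

**Definition 1.** Given a Markov profile in $G(\lambda)$, let $u_r$ be the best-response value of firm $r$ over all its non-anticipating strategies. The profile is an *equilibrium* if, for both firms and both regimes,
$$a_r=\lambda_r\ \text{on }\{u_r<Mu_r\},\qquad a_r=0\ \text{on }\{u_r>Mu_r\},\qquad \operatorname{supp}q^i\subset\arg\max_{\mathcal T}u_p^i. \tag{3}$$

We also write $v=u_p$ and $w=u_c$. The symbol $C(x)$ denotes any bound $C(1+|x|)^k$ whose constants depend only on the data, and never on speeds or strategies.

**Proposition 1.** *Let firm $r$ have speed $\ell\ge1$ and face a Markov strategy with bounded intensity $b$. Its best-response value is the unique $W^{2,\infty}_{\rm loc}$ solution of polynomial growth to*
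$$\mathcal Lu+\pi_r+\ell\,(Mu-u)^++b\,(Nu-u)=0, \tag{4}$$
*and $|u|\le C(x)$. Every game $G(\lambda)$ has an equilibrium, and the payoffs of any equilibrium are $(v,w)$.*

### 2.3 The instantaneous game

For $\rho\in[0,1]$, the game $G_\rho$ lets the firms act at any time. A new *stage* begins at time zero and after every action. In each stage, each firm chooses a privately randomized stopping time, possibly zero, at which to act. The earlier time ends the stage.

A firm that acts either *claims* priority or *waives* it. If the two times coincide and exactly one firm claims, that firm moves. In any other tie the priority rule is invoked, and the producer moves with probability $\rho$. A firm that acts infinitely often in bounded time receives $-\infty$.

The convention of [1] corresponds to $\rho=1$. The option to waive lets a firm act only if its rival does not. It plays the role of an endogenous sharing rule, as in Simon and Zame (1990) [15].

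Following [6], a *Markov strategy* in $G_\rho$ specifies a closed set $\Gamma_r\subset E$ and a nonnegative Radon measure $\alpha_r$ on $E\setminus\Gamma_r$. The firm acts as soon as the state is in $\Gamma_r$, or as soon as $\int L^y_t\,\alpha_r(dy,i)$ reaches a private unit exponential variable drawn at the start of the stage. Here $L^y_t$ is the occupation density of the price during the stage. The strategy also specifies where the firm claims priority and, for the producer, the laws $q^\pm$.

A Markov profile is an *equilibrium* of $G_\rho$ if no deviation, Markov or not, is profitable from any initial state.

## 3 Best-response functions

### 3.1 Estimates uniform in the speeds

Fix an equilibrium of $G(\lambda)$. Firm $r$ acts only in the closed set $Z_r=\{u_r\le Mu_r\}$. The producer's *landing states* are the $(y,i)$ with $y\in\operatorname{supp}q^i$. The consumer's are the $(x,j)$ with $(x,i)\in Z_c$.

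**Proposition 2.** *Let $u$ be the best-response value of either firm, at any speed $\ell\ge1$, against the rival's equilibrium strategy. Then:*

*(i) $\tilde u$ is locally Lipschitz, with $|\tilde u'|\le C(x)$;*

*(ii) $\tilde u-u\le C(x)\,\ell^{-1/2}$ at the rival's landing states.*

### 3.2 The value of speed

**Theorem 1.** *Fix $0<\gamma<1/2$ and a bounded set of initial prices. There is a constant $C$ such that, for every $\lambda$ and every equilibrium of $G(\lambda)$, no strategy of firm $r$ earns more than*
$$\tilde u_r+C\lambda_r^{-\gamma}$$
*against the rival's equilibrium strategy. This includes strategies that use a faster clock or act instantaneously.*

The gain from unlimited speed is therefore $O(\lambda_r^{-\gamma})$ at every state where the firm is willing to wait. By Proposition 2(ii), the same holds right after any equilibrium action. From such states, an equilibrium of $G(\lambda)$ remains an approximate equilibrium however much either firm is accelerated.

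## 4 Equilibria

### 4.1 Speed-proof profiles

The following conditions involve neither speeds nor a priority rule.

**Definition 2.** A Markov profile of the instantaneous game is *speed-proof* if there are continuous functions $u_p=v$ and $u_c=w$ of polynomial growth such that, for both firms:

- **(S1)** $u_r\ge Mu_r$, with equality on $\Gamma_r\cup\operatorname{supp}\alpha_r$, and $\operatorname{supp}q^i\subset\arg\max_{\mathcal T}v^i$.
- **(S2)** $\mathcal Lu_r+\pi_r+(Nu_r-u_r)\alpha_s\le0$ in distributions on $E\setminus\Gamma_s$, with equality on $E\setminus(\Gamma_p\cup\Gamma_c)$.
- **(S3)** $u_r\ge Nu_r$ on $\Gamma_s$, with equality on $\Gamma_s\setminus\Gamma_r$.
- **(S4)** The *race set* $R=\Gamma_p\cap\Gamma_c\cap\{v>Nv\}\cap\{w>Nw\}$ is open.

In such a profile, the consumer claims priority exactly when $w>Nw$. The producer claims it exactly when $v>Nv$ or $w\le Nw$.

**Proposition 3.** *A speed-proof profile is an equilibrium of $G_\rho$ for every $\rho\in[0,1]$. From any state outside $R$, the payoffs are $(v,w)$, and almost surely play never enters $R$ and the priority rule is never invoked. From a state in $R$, the rule decides only the first action.*

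### 4.2 The fast limit

We say that intensities $a_{r,n}$ *converge* to $(\Gamma_r,\alpha_r)$ if their mass tends to infinity on every neighborhood of every point of $\Gamma_r$, and $a_{r,n}\,dx\to\alpha_r$ vaguely off $\Gamma_r$. Profiles converge if both intensities converge and the target laws converge weakly.

**Theorem 2.** *Let $\lambda_n\to\infty$, with no condition on the ratio of the two speeds. Take any equilibrium of each $G(\lambda_n)$, with payoffs $u_{r,n}$. After passing to a subsequence:*

*(i) The equilibria converge to a speed-proof profile, and $\tilde u_{r,n}\to u_r$ locally uniformly.*

*(ii) The payoffs $u_{r,n}$ converge to $u_r$ at every state outside $\Gamma_p\cap\Gamma_c$.*

*(iii) For any other sequence $\lambda'_m\to\infty$, there are Markov profiles of $G(\lambda'_m)$ converging to the same profile. At every state outside $\Gamma_p\cap\Gamma_c$, their payoffs converge to $(v,w)$ and the gains from deviating tend to zero.*

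*In particular, for all parameter values there is a Markov profile that is an equilibrium of every game $G_\rho$.*

Thus an outcome obtained with a far faster producer remains an equilibrium outcome when all priority is handed to the consumer.

### 4.3 Exact equilibria at all speeds

Part (iii) concerns approximate equilibria. To compare exact ones, let $\mathcal E(\lambda)$ be the set of pairs $(\tilde v,\tilde w)$ arising from equilibria of $G(\lambda)$. Let $\mathcal E$ be the set of their limit points as $\lambda\to\infty$. Fix a metric for locally uniform convergence. By Propositions 1 and 2, $\mathcal E$ is nonempty and compact.

**Theorem 3.** *The set $\mathcal E$ has a connected component, every neighborhood of which meets $\mathcal E(\lambda)$ whenever $\min(\lambda_p,\lambda_c)$ is large enough. In particular, if $\mathcal E$ is finite or countable, one of its elements is a limit of exact equilibria along every sequence of diverging speeds.*

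### 4.4 Preemption as limit pricing

The preemptive response in [1] is an impulse threshold at which smooth pasting fails.

**Corollary 1.** *In a speed-proof profile, suppose that the producer is the firm that moves at $(y,i)\in\Gamma_p\setminus R$, and that $v^i$ is not differentiable at $y$. Then*
$$\int w^i\,dq^i=w^j(y)-h_i .$$

The impulse gives the consumer exactly what she would get by switching. However fast the producer is, he cannot hold her along the equilibrium path in a regime that she would strictly prefer to leave.

## 5 Case study: lock-in with and without price jumps

Consider a producer who earns a profit until the consumer adopts a substitute. Take $\mathcal T=\{0\}$, $h_+=1$ and
$$\pi_p^+=\beta,\qquad\pi_p^-=0,\qquad\pi_c^+=0,\qquad\pi_c^-=\beta g-\mu_-g'-\tfrac12\sigma^2g''.$$
Here $g\in C^2$ vanishes on $(-\infty,2]$, increases strictly on $[2,3]$ and equals $2$ on $[3,\infty)$. Let $h_->(\sup\pi_c-\inf\pi_c)/\beta$, so that adoption is never reversed. Adopting at price $x$ is then worth $g(x)-1$. Let $y^*\in(2,3)$ be the price at which this is zero.

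In this section only, we allow supply disruptions: in regime $+$, the price jumps to $4$ at an independent Poisson rate $\nu\ge0$. For $y>0$, let $T_y$ be the first time the uncontrolled price in regime $+$ is at least $y$, and put
$$n(y)=\frac{\mathbb E_0e^{-\beta T_y}}{1-\mathbb E_0e^{-\beta T_y}} .$$
This is the expected discounted number of impulses when the price is reset each time it is at least $y$. It does not depend on $\kappa$.

**Proposition 4.** *Assume $\kappa(1+n(1))<1$, start at $(0,+)$, and let $\lambda\to\infty$.*

*(a) If $\nu=0$, all equilibrium payoffs converge to $(1-\kappa n(y^*),\,0)$, whatever the relative speeds. In the limit the producer resets the price at $y^*$ and the consumer never switches.*

*(b) If $\nu>0$, equilibria exist, and along any sequence of them*
$$\liminf v^+(0)\ge1-\kappa n(1)\ \text{ if }\ \frac{\lambda_p}{\lambda_c}\to\infty,\qquad \limsup v^+(0)\le\frac{\beta}{\beta+\nu}\ \text{ if }\ \frac{\lambda_p}{\lambda_c}\to0 .$$

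Without jumps, the producer keeps his customer even when she is far faster than he is. With jumps and small $\kappa$, the two bounds in (b) are separated by a fixed gap. Continuity of the exogenous shocks therefore cannot be dropped.

**Remark 2.** Let $\nu=0$ and $y\in[1,y^*]$. Suppose both firms act and claim priority on $[y,\infty)$ in regime $+$, and act nowhere else. This is an equilibrium of $G_1$. Indeed, the consumer cannot switch at or above $y$ and does not wish to below it, and Lemma 3 below verifies the producer's response. The priority rule thus supports a continuum of preemptive equilibria. By Proposition 4(a), only the outcome with $y=y^*$ is a limit of equilibria with finite speeds.

## 6 Conclusion

With fixed costs, bounded targets and Brownian shocks, the value of reaction speed vanishes in Markov equilibrium. Lock-in can occur, but it comes from the producer's willingness to match the consumer's outside option. Conditions (S1)–(S4) select equilibria that do not depend on the priority rule, and such equilibria always exist. Our results do not cover proportional impulse costs or history-dependent equilibria. Nor do we show that every element of $\mathcal E$ is approached by exact equilibria along every sequence of speeds.

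## 7 Proofs

Put $k_0=\min(\kappa,h_+,h_-)$ and
$$\varphi(x)=\cosh\big(\eta\operatorname{dist}(x,\operatorname{conv}\mathcal T)\big).$$
Choose $\eta>0$ so small that $\mathcal L\varphi\le-\beta\varphi/2$ and, using (1), that $e^{-\beta t}\mathbb E\varphi(X_t)\to0$ under all strategies. Note that $\varphi\ge1$, with equality on $\mathcal T$.

### 7.1 Proof of Proposition 1

With $\Lambda=\ell+\sup b$, equation (4) reads
$$u=(\Lambda-\mathcal L)^{-1}\big[\pi_r+\ell\tilde u+bNu+(\Lambda-\ell-b)u\big].$$
The right side is a contraction of ratio $\Lambda/(\Lambda+\beta/2)$ for the norm $\sup|u|/\varphi$. Its fixed point lies in $W^{2,\infty}_{\rm loc}$. Itô's formula shows that it bounds all payoffs and is attained by any strategy obeying (3) at speed $\ell$. It lies between the payoff of never acting and $\sup\pi_r/\beta$, so (1) gives $|u|\le C(x)$.

Let $\mathcal K$ be the set of normalized profiles $(a_p/\lambda_p,a_c/\lambda_c,q^+,q^-)$, with the weak-star topology on intensities and the weak topology on laws. It is convex, compact and metrizable.

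The best-response values depend continuously on $(\lambda,\text{profile})$, for locally uniform convergence. Indeed, along a convergent sequence they are bounded in $W^{2,\infty}_{\rm loc}$, and every limit point solves the limiting equation (4).

Let $\Phi_\lambda$ map a profile to the set of profiles satisfying (3), almost everywhere, for its best-response values. This set is nonempty and convex. The conditions can be written as
$$a_r(Mu_r-u_r)=\lambda_r(Mu_r-u_r)^+,\qquad \int v^i\,dq^i=\max_{\mathcal T}v^i,$$
so the graph is closed, jointly in $\lambda$. The Kakutani–Fan–Glicksberg theorem gives a fixed point. After a change on a null set, it is an equilibrium. $\square$

### 7.2 Three lemmas

Let $J$ be an open interval of radius $\delta\le1$, and let $J/2$ be the concentric interval of half the radius.

**Lemma 1.** *Let $f$ be continuous on $J$, with $|f|\le K$.*

*(a) Suppose $\mathcal Lf=g\pm m$, where $\|g\|_{L^1(J)}\le K$ and $m$ is a nonnegative measure. Then $m(J/2)\le CK/\delta$, and $f$ is $CK/\delta$-Lipschitz on $J/2$.*

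*(b) Let $g$ be $K$-Lipschitz with $|g|\le K$. Suppose that near each point of $\{f>g\}$, the function $f$ is a finite maximum of $W^{2,\infty}$ functions $f_k$ with $|f_k|\le K$ and $\mathcal Lf_k\ge-K$. Each $f_k$ may use the generator of either regime. Then $f\vee g$ is $CK/\delta$-Lipschitz on $J/2$.*

*Proof.* (a) Testing against a cutoff equal to one on $J/2$ bounds $m(J/2)$. Hence $\frac12\sigma^2f'+\mu_if$ has variation at most $CK/\delta$ on $J/2$. The average of $f'$ there is at most $2K/\delta$ in absolute value, and the claim follows.

(b) We have $f_k''\ge-C(K+|f_k'|)$, and therefore $(e^{f_k/K})''\ge-2C_1$ for a constant $C_1$. With $x_0$ the center of $J$, put
$$F=e^{f/K}+C_1(x-x_0)^2,\qquad G=e^{g/K}+C_1(x-x_0)^2 .$$
Then $F$ is convex on each component of $\{F>G\}$.

Suppose that at a point of $J/2\cap\{F>G\}$ the right derivative of $F$ exceeds the Lipschitz constant of $G$. Then $F$ stays above its tangent, and so above $G$, up to the right end of $J$. That derivative is thus at most $2\operatorname{osc}(F)/\delta$. Negative slopes are bounded in the same way by moving left. So $F\vee G$ is $C/\delta$-Lipschitz on $J/2$. Undoing the transformation gives the claim. $\square$

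**Lemma 2.** *Let $u$ solve (4). Fix a regime, and suppose that $|u|,|Nu|,|\pi_r|\le K$ on $J$.*

*(a) If $\int_Jb\le m$, then both $\ell\int_{J/2}(\tilde u-u)$ and the Lipschitz constant of $u$ on $J/2$ are at most $CK(1+m)/\delta$.*

*(b) Let $g\ge Mu$ with $|g|\le K$, and suppose that $g$ and $Nu$ are $K$-Lipschitz on $J$. Then $u\wedge Nu$, $u\vee Nu\vee g$ and $u\vee g$ are $CK/\delta$-Lipschitz on $J/2$.*

*Proof.* Part (a) is Lemma 1(a) applied to (4). For (b), equation (4) gives $\mathcal L(-u)\ge-K$ on $\{u<Nu\}$ and $\mathcal Lu\ge-K$ on $\{u>Nu\vee g\}$. Lemma 1(b) handles the first two functions. For the third, use the identity
$$u\vee g=(u\vee Nu\vee g)+\big((u\wedge Nu)\vee g\big)-(Nu\vee g).\qquad\square$$

**Lemma 3.** *In $G_\rho$, let firm $s$ use a Markov strategy under which it acts finitely often in bounded time whenever firm $r$ does. Let $u$ be continuous and of polynomial growth, with*
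$$u\ge M_ru\ \text{on }E,\qquad u\ge N_ru\ \text{on }\Gamma_s,\qquad \mathcal Lu+\pi_r+(N_ru-u)\alpha_s\le0\ \text{off }\Gamma_s .$$
*Then no strategy of firm $r$ earns more than $u$.*

*Proof.* Consider a stage starting at $e\notin\Gamma_s$, and put $A_t=\int L_t^y\,\alpha_s(dy,i)$. Off $\Gamma_s$ the distribution $u''$ is a measure, so the Itô–Tanaka formula applies. Let $\tau$ be a bounded stopping time, no later than the exit from a compact interval disjoint from $\Gamma_s$. Then
$$u(e)\ge\mathbb E\Big[\int_0^\tau e^{-\beta t-A_t}\big(\pi_r(X_t)\,dt+Nu(X_t)\,dA_t\big)+e^{-\beta\tau-A_\tau}u(X_\tau)\Big]. \tag{5}$$
Equality holds if the differential inequality is an equality on that interval.

Given the price path and the randomization of $r$, the rival's exponential clock survives to time $t$ with probability $e^{-A_t}$. Take for $\tau$ the minimum of the exit time, the time chosen by $r$, and the time left until a fixed date $T$. Let the intervals exhaust the component of $E\setminus\Gamma_s$ containing $e$, using dominated convergence.

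If $r$ ends the stage, the next value of $u$ net of the cost is at most $Mu\le u$. If $s$ ends it on $\Gamma_s$, the expected next value is $Nu\le u$. These two bounds also cover stages that start in $\Gamma_s$. Hence discounted profit, minus the discounted costs of $r$, plus the discounted current value of $u$, is a supermartingale along the stages stopped at $T$.

We may assume that $r$ acts finitely often in bounded time, so that stages do not accumulate. Let the number of stages tend to infinity, and then $T$. Use monotone convergence for the costs and (1) for the other terms. $\square$

### 7.3 Proof of Proposition 2

Here "Lipschitz" means $C(x)$-Lipschitz on an interval of radius $1/C(x)$ about $x$. The interval is halved a bounded number of times.

*– Step 1: the consumer.* The numbers $Q^i=(Nu)^i$ are bounded by a constant. Relabel the regimes so that $Q^+\ge Q^-$. Where $u^i=u^+\vee u^->Q^+$, we have $u^i>(Mu)^i$ and $u^i>(Nu)^i$. So (4) gives $(\mathcal Lu)^i\ge-\pi_c^i$ nearby. By Lemma 1(b),
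$$Y=u^+\vee u^-\vee Q^+$$
is Lipschitz.

Apply Lemma 2(b) in regime $+$ with $g=Y-h_+\ge(Mu)^+$. It shows that
$$G=\big(u^+\vee Q^+\vee(Y-h_+)\big)+(u^+\wedge Q^+)-Q^+$$
is Lipschitz. We have $G\ge u^+$, with equality unless $Y-h_+>u^+\vee Q^+$. In that case $Y=u^-$ and $G\le u^--h_+$. Thus $u^+\le G\le\tilde u^+$.

Lemma 2(b) in regime $-$, with $g=G-h_-$, now shows that $u^-\vee(G-h_-)=\tilde u^-$ is Lipschitz. A last application in regime $+$, with $g=\tilde u^--h_+$, gives the same for $\tilde u^+$. This proves (i) for the consumer.

*– Step 2: the producer.* Step 1 applies to the equilibrium payoff $w$. The difference $\tilde w^+-\tilde w^-$ equals $-h_+$ where $(x,+)\in Z_c$, and $h_-$ where $(x,-)\in Z_c$. So an interval $J$ of radius $1/C(x)$ about $x$ misses $Z_c$ in at least one regime, say $j$. There $b=0$.

By Lemma 2(a), $u^j$ is Lipschitz and $\int_{J/2}(\tilde u^j-u^j)\le C(x)/\ell$. Since $Mu$ is constant in each regime, $\tilde u^j$ is Lipschitz. Lemma 2(b) with $g=(Mu)^i$ shows that $\tilde u^i$ is Lipschitz too. This proves (i).

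If $(x,i)\in Z_c$, the missed regime is the landing regime $j$. The function $\tilde u^j-u^j$ is nonnegative and Lipschitz, with integral at most $C(x)/\ell$. It is therefore at most $C(x)\ell^{-1/2}$ at $x$. This proves (ii) for the producer.

*– Step 3: the producer's landing states.* At such a state $\tilde v=Mv+\kappa$, whereas $\tilde v=Mv$ on $Z_p$. By Step 2, an interval of radius $1/C$ about the state misses $Z_p$. Apply Lemma 2(a) there to the consumer's value $u$. Together with Step 1, the same integral argument gives (ii) for the consumer. $\square$

### 7.4 Proof of Theorem 1

Write $u=u_r$ and $b=a_s$, and write $\lambda$ for the scalar $\lambda_r$. Let $U$ be the best-response value at any speed $\ell\ge1$. We prove
$$U\le\tilde u+C\lambda^{-\gamma}\varphi. \tag{6}$$
Since $|U|,|u|\le C(x)\le C\varphi$, we may assume that $\lambda$ is large.

*– Step 1: a strict supersolution.* We use a perturbation that is standard for impulse problems; see Ishii (1993) [10]. Let $\psi=K\varphi$, with $K\ge1$ so large that $\mathcal L\psi+\pi_r\le-1$. Then $N\psi\le\psi$ and $M\psi\le\psi-k_0$. Put
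$$\theta=\lambda^{-\gamma},\qquad\varepsilon=\theta k_0/4,\qquad z=(1-\theta)u+\theta\psi,\qquad\hat z=z\vee(Mz+2\varepsilon).$$
As $\psi$ is constant on $\mathcal T$, we have $Mz=(1-\theta)Mu+\theta M\psi$. Hence
$$Mz+4\varepsilon-z\le(1-\theta)(Mu-u), \tag{7}$$
and by (4),
$$\mathcal Lz+\pi_r+\lambda(Mz+4\varepsilon-z)^++b(Nz-z)\le-\theta. \tag{8}$$

By (7), $\hat z\le(1-\theta)\tilde u+\theta\psi$, and $\hat z=z$ wherever $\tilde u-u\le2\varepsilon$. Since $4\varepsilon\le k_0$, the definition of $M$ also gives $M\hat z\le\hat z-2\varepsilon$. To prove (6), it suffices to show $U\le\hat z$.

*– Step 2: localization.* Suppose $m=\sup(U-\hat z)>0$. Since $U-\hat z\le C(x)-\theta\psi$, the supremum is attained at some $e=(x_0,i)$ with $\theta\psi(x_0)\le C(x_0)$. So $|x_0|\le C\log\lambda$. Within distance one of $x_0$, all the bounds $C(x)$ used below, as well as $\theta|\psi'|$, are at most $\Lambda=C(\log\lambda)^k$.

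For large $\lambda$ we have $\Lambda\lambda^{-1/2}\le2\varepsilon$. By Proposition 2(ii), $\hat z=z$ at every state to which the rival can move from this neighborhood. Hence, in this neighborhood, $NU-Nz\le m$ wherever $b>0$.

At $e$ we have $MU\le M\hat z+m\le U-2\varepsilon$. By (2) and Proposition 2(i), $U>MU$ in regime $i$ on
$$I=[x_0-\delta,x_0+\delta],\qquad\delta=\varepsilon/(C'\Lambda),$$
where $C'$ is a large constant. Put $D=U^i-z^i-m$. Subtracting (8) from the equation for $U$ gives
$$\mathcal LD\ge\theta+bD+\lambda(Mz+4\varepsilon-z)^+\qquad\text{on }I. \tag{9}$$

*– Step 3: contradiction.* If $z(e)>Mz(e)+2\varepsilon$, then $D$ has a local maximum $0$ at $x_0$. As $b$ is bounded, (9) gives $\frac12\sigma^2D''+\mu_iD'\ge\theta/2$ near $x_0$, which is impossible.

Otherwise $D(x_0)\ge0$ and $U(e)-Mz(e)=m+2\varepsilon$. On $I$, the function $U=\tilde U$ is $\Lambda$-Lipschitz. The function $Mz$ is $2\Lambda$-Lipschitz there. For the producer this is clear, since it is constant. For the consumer, (7) gives $u(e)<Mu(e)$, so $\tilde u-M\tilde u=h_++h_-$ at $(x_0,j)$. By (2) and Proposition 2(i), $u^j=\tilde u^j$ on $I$, and the bound follows.

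For $C'$ large we therefore have $U-Mz\le m+3\varepsilon$ on $I$. Equivalently, $Mz+4\varepsilon-z\ge D+\varepsilon$. By (9),
$$\tfrac12\sigma^2D''+\mu_iD'\ge(\beta+b)D+\lambda(D+\varepsilon)\qquad\text{on }I .$$
Leave $x_0$ in a direction in which the derivative of $D$ is nonnegative. In that direction $D$ increases, and so stays nonnegative. Thus $D+\varepsilon$ dominates the solution of $\frac12\sigma^2y''+\mu_iy'=\lambda y$ with $y(x_0)=\varepsilon$ and $y'(x_0)=0$. At the end of $I$ this gives, for large $\lambda$,
$$\frac\varepsilon3\,e^{\delta\sqrt\lambda/\sigma}\le C\Lambda .$$
But $\delta\sqrt\lambda$ is of order $\lambda^{1/2-\gamma}/(\log\lambda)^k$, so this fails for large $\lambda$. This proves (6).

*– Step 4: instantaneous strategies.* Let $\ell\to\infty$ with $b$ fixed. By Lemma 2(a), a subsequence of the values $U$ converges locally uniformly to a function $U_\infty\ge MU_\infty$. It satisfies (6) and $\mathcal LU_\infty+\pi_r+b(NU_\infty-U_\infty)\le0$. Apply Lemma 3 with $\Gamma_s=\emptyset$ and $\alpha_s=b\,dx$. $\square$

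### 7.5 Proof of Proposition 3

*– Step 1: deviations.* By (S1), firm $s$ acts only where $u_s=Mu_s$, and it lands where $u_s-Mu_s\ge k_0$. On a bounded time interval, the price is bounded and $W$ is uniformly continuous. So along each path, two actions of $s$ with no action of $r$ between them are separated by a time bounded away from zero. Lemma 3 applies, and no deviation earns more than $u_r$.

*– Step 2: the profile.* Let a stage start outside $R$. Before the state reaches $\Gamma_p\cup\Gamma_c$, (S2) gives equality in (5). A firm's exponential clock rings only on the support of its measure, where its action yields $Mu_r=u_r$. Ties involving a clock have probability zero. Since $R$ is open, the first state reached in $\Gamma_p\cup\Gamma_c$ is not in $R$. There are two cases.

- In $\Gamma_r\setminus\Gamma_s$, firm $r$ moves. It gets $Mu_r=u_r$, and its rival gets $Nu_s=u_s$ by (S3).
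- In $(\Gamma_p\cap\Gamma_c)\setminus R$, exactly one firm $r$ claims priority, and it gets $Mu_r=u_r$. The firm that waives has $Nu_s=u_s$, by (S3) and the claiming rule.

After an action of $r$, the state is outside $\Gamma_r$ and hence outside $R$. The supermartingales in the proof of Lemma 3 are therefore martingales for both firms. By (1), the expected costs paid before a fixed date are then bounded uniformly in the number of stages. So stages do not accumulate, and the payoffs are $(v,w)$.

*– Step 3: races.* From a state in $R$, both firms act at once and claim. Let $\rho_p=\rho$ and $\rho_c=1-\rho$. By Step 2, firm $r$ gets $\rho_rMu_r+(1-\rho_r)Nu_r$. Under any deviation it moves first with probability at most $\rho_r$, and Step 1 bounds its continuation payoff. Since $Mu_r>Nu_r$ on $R$, no deviation is profitable. $\square$

### 7.6 Proof of Theorem 2

**Lemma 4.** *Near a state $e$, let $f_n\in W^{2,\infty}$ be uniformly bounded and satisfy*
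$$\mathcal Lf_n\ge g_n+b_n(f_n-k).$$
*Here $k$ is a constant, $(g_n)$ is bounded in $L^1$, and $b_n\ge0$ has mass tending to infinity on every neighborhood of $e$. Then $\limsup f_n(e)\le k$. If in addition $f$ is continuous and $f_n\to f$ in measure on an open set whose closure contains $e$, then $f(e)\le k$.*

*Proof.* Kato's inequality gives $\mathcal L(f_n\vee k)\ge-|g_n|-\beta|k|$. By Lemma 1(a), the functions $f_n\vee k$ are equi-Lipschitz near $e$.

Suppose $f_n(e)\ge k+2\varepsilon$ along a subsequence, for some $\varepsilon>0$. Then $f_n\ge k+\varepsilon$ on a fixed neighborhood, where $\mathcal Lf_n-g_n\ge\varepsilon b_n$. Lemma 1(a) bounds the mass of $b_n$ near $e$, a contradiction.

Any uniform limit point of $f_n\vee k$ therefore equals $k$ at $e$. It equals $f\vee k$ on the open set, so continuity gives the last claim. $\square$

*– Step 1: compactness and (S1).* By Proposition 2(i), we may assume that $\tilde u_{r,n}\to u_r$ locally uniformly, with $|u_r|\le C(x)$. We may also assume that the target laws converge, and that the mass of $a_{r,n}$ on each rational interval converges in $[0,\infty]$. Let $\Gamma_r$ be the closed set of points all of whose rational neighborhoods have infinite limit. Along a further subsequence, $a_{r,n}\,dx$ converges vaguely off $\Gamma_r$ to a Radon measure $\alpha_r$.

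By (2), $\tilde u_{r,n}\ge M\tilde u_{r,n}$, with equality where $a_{r,n}>0$. Also $\int\tilde v_n^i\,dq_n^i=\max_{\mathcal T}\tilde v^i_n$. Passing to the limit gives (S1).

Let $F_{r,n}$ equal $Nu_{r,n}$, computed with $q_n$, where $a_{s,n}>0$. Elsewhere let it equal $Nu_r$. By Proposition 2(ii), $F_{r,n}\to Nu_r$ locally uniformly. Equation (4) becomes
$$\mathcal Lu_{r,n}+\pi_r+a_{r,n}(\tilde u_{r,n}-u_{r,n})+a_{s,n}(F_{r,n}-u_{r,n})=0. \tag{10}$$

*– Step 2: (S2).* Off $\Gamma_s$, the masses of $a_{s,n}$ are locally bounded. By Lemma 2(a), the $u_{r,n}$ are locally equi-Lipschitz there, and $\tilde u_{r,n}-u_{r,n}\to0$ in $L^1_{\rm loc}$. Hence $u_{r,n}\to u_r$ locally uniformly off $\Gamma_s$. The third term of (10) is nonnegative, and it tends to zero in $L^1_{\rm loc}$ off $\Gamma_p\cup\Gamma_c$. Passing to the limit in (10) gives (S2).

*– Step 3: (S3) and part (ii).* Let $e\in\Gamma_s$. Apply Lemma 4 to $f_n=-u_{r,n}$, with $b_n=a_{s,n}$ and any $k>-Nu_r(e)$. The third term of (10) has the favorable sign. Since $u_{r,n}\le\tilde u_{r,n}$, we obtain
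$$Nu_r(e)\le\liminf u_{r,n}(e)\le\limsup u_{r,n}(e)\le u_r(e). \tag{11}$$

Suppose also that $e\notin\Gamma_r$. Near $e$, the third term of (10) is then bounded in $L^1$. Moreover $a_{r,n}=\lambda_{r,n}$ on $\{u_{r,n}<\tilde u_{r,n}\}$, so this set has measure $O(1/\lambda_{r,n})$ near $e$. Thus $u_{r,n}\to u_r$ in measure there.

Lemma 4, with $f_n=u_{r,n}$ and any $k>Nu_r(e)$, gives $u_r(e)\le Nu_r(e)$. So equality holds throughout (11). This proves (S3) and, together with Step 2, part (ii).

*– Step 4: (S4).* Let $e\in R$. Choose $k$ with
$$\max\{v+Nw,\ w+Nv\}(e)<k<(v+w)(e).$$
Add the two equations (10). For $f_n=u_{p,n}+u_{c,n}$ and large $n$, we get
$$\mathcal Lf_n\ge-\pi_p-\pi_c+(a_{p,n}+a_{c,n})(f_n-k)\qquad\text{near }e .$$
By Step 2, $f_n\to v+w$ on the open set $E\setminus(\Gamma_p\cup\Gamma_c)$. If $e$ were in the closure of this set, Lemma 4 would give $(v+w)(e)\le k$.

So a neighborhood of $e$ lies in $\Gamma_p\cup\Gamma_c$. After shrinking it, $v>Nv$ and $w>Nw$ throughout. By (S3) it then lies in $\Gamma_p\cap\Gamma_c$, and hence in $R$. This proves (S4) and part (i).

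*– Step 5: part (iii).* Choose $n(m)\to\infty$ so slowly that $\lambda_{n(m)}\le\lambda'_m$ in both coordinates for large $m$. The $n(m)$-th equilibrium is a feasible profile of $G(\lambda'_m)$, with unchanged payoffs. By Theorem 1, the gain of firm $r$ from deviating is at most
$$\tilde u_{r,n(m)}-u_{r,n(m)}+C\lambda_{r,n(m)}^{-\gamma}.$$
By (i) and (ii), this tends to zero outside $\Gamma_p\cap\Gamma_c$.

The last assertion of the theorem follows from (i) and Propositions 1 and 3. $\square$

### 7.7 Proof of Theorem 3

We adapt the idea of essential components from Kinoshita (1952) [11]. The set $\mathcal K$ of Section 7.1 is a compact absolute retract. On such a space, an upper hemicontinuous correspondence with nonempty compact contractible values has an integer fixed point index on each open set whose boundary contains no fixed point. The index is additive and depends only on the fixed points in the set. It vanishes if there are none and equals one on the whole space. It is invariant under homotopies without boundary fixed points. See McLennan (2018) [13].

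Let $\Pi_\lambda$ map a profile to the pair $(\tilde v,\tilde w)$ built from its best-response values. By Section 7.1, it is jointly continuous in $\lambda$ and the profile.

Let $\mathcal D\subset\mathcal E$ be nonempty and relatively open and closed. Let $d>0$ be its distance from $\mathcal E\setminus\mathcal D$, with $d=1$ if $\mathcal D=\mathcal E$. All the sets $\mathcal E(\lambda)$ lie in one compact set. Hence there is $\Lambda$ such that $\mathcal E(\lambda)$ lies within $d/4$ of $\mathcal E$ for all $\lambda\in[\Lambda,\infty)^2$. For these $\lambda$, the index of $\Phi_\lambda$ is defined on
$$O_\lambda=\{\xi\in\mathcal K:\operatorname{dist}(\Pi_\lambda(\xi),\mathcal D)<d/2\}.$$

For $\lambda'$ near $\lambda$, the maps $\Pi_{\lambda'}$ and $\Pi_\lambda$ are uniformly within $d/8$. So $\Phi_{\lambda'}$ has the same fixed points in $O_\lambda$ as in $O_{\lambda'}$, and none on $\partial O_\lambda$. The index is therefore locally constant in $\lambda$. Since the quadrant $[\Lambda,\infty)^2$ is connected, it takes a single value $\iota(\mathcal D)$. The function $\iota$ is additive, and $\iota(\mathcal E)=1$.

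For each integer $k\ge1$, partition $\mathcal E$ into the classes of points joined by chains with steps shorter than $1/k$. There are finitely many classes, each open and closed. By additivity we can choose nested classes $\mathcal D_k$ with $\iota(\mathcal D_k)\ne0$. Their intersection is a connected component of $\mathcal E$, and every open neighborhood of it contains some $\mathcal D_k$.

For all large $\lambda$, the set $O_\lambda$ built from $\mathcal D_k$ contains an equilibrium. The distance from its pair $(\tilde v,\tilde w)$ to $\mathcal E$ tends to zero as $\lambda\to\infty$, and hence so does its distance to $\mathcal D_k$. This proves the first claim. The second follows because the components of a countable metric space are points. $\square$

### 7.8 Proofs of Corollary 1 and Proposition 4

*Proof of Corollary 1.* Suppose $w>Mw$ at $(y,i)$. By (S1) the consumer is inactive nearby, so (S2) gives $\mathcal Lv+\pi_p\le0$ there. Hence $(v^i)'(y-)\ge(v^i)'(y+)$. But $v^i$ attains its lower bound $(Mv)^i$ at $y$, so both derivatives vanish. This contradicts the assumption, and so $w=Mw$ at $(y,i)$. Since the producer moves, Step 2 of Section 7.5 also gives $w=Nw$ there. $\square$

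*Proof of Proposition 4.* In any equilibrium $w^+-w^-<h_-$, so the consumer never switches back. Hence $v^-=0$, the producer is inactive in regime $-$, and $w^-=g$. At finite speeds $0\le w^+<1$. So in regime $+$ we have $a_c=0$ below $y^*$ and $a_c=\lambda_c$ on $[3,\infty)$. From now on we work in regime $+$.

(a) Take a limit as in Theorem 2. Then $[3,\infty)\subset\Gamma_c$, and the consumer is inactive below $y^*$. With priority, the producer could reset the price at $y^*$ and never lose her. So Lemma 3 gives
$$v(0)\ge1-\kappa n(y^*)>\kappa,$$
and thus $v\ge Mv>0=Nv$.

The point $0$ is outside $\Gamma_p\cup\Gamma_c$. Let $y\in(0,3]$ be the first point of this set to its right. By (S3), $y\in\Gamma_p$, and by (S4), $y\notin R$. So the producer moves at $y$, and
$$g(y)-1\le w(y)=Nw=w(0).$$
Starting from $0$, the consumer can switch only after a positive delay and at a price below $y$. So $w(0)\le\vartheta\,(g(y)-1)^+$ for some $\vartheta<1$. It follows that $y\le y^*$, that $w(0)=0$, and that she never switches.

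Any policy that keeps the price at most $y$ has an expected discounted number of impulses of at least $n(y)$. To see this, apply Itô's formula to $f(x)=(1+n(y))\,\mathbb E_xe^{-\beta T_y}$, which satisfies $\mathcal Lf=0$ below $y$, $f(0)=n(y)$ and $f\le1+f(0)$. Hence $v(0)\le1-\kappa n(y)$. Since $n$ is strictly decreasing, $y=y^*$ and $v(0)=1-\kappa n(y^*)$. All subsequences have this same limit, so Theorem 2(ii) gives the claim.

(b) Existence follows as in Section 7.1, with the jump term added to (4) and $\varphi$ taken constant on $[0,4]$. Let $\tau$ be the switching time and $I$ the expected discounted number of impulses. The producer's payoff is $1-\mathbb Ee^{-\beta\tau}-\kappa I$.

Suppose he acts at full intensity on $[1,\infty)$ and nowhere else. Then $I\le n(1)$. The consumer acts only within that set, so $\mathbb Ee^{-\beta\tau}\le(\lambda_c/\lambda_p)I$. In equilibrium, therefore,
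$$v^+(0)\ge1-n(1)\,(\kappa+\lambda_c/\lambda_p).$$

For the upper bound, consider the first ring of the disruption clock. Either the consumer has already switched, or the price moves to $4$. Let $T$ be the time the uncontrolled price takes to fall from $4$ to $3$. Then
$$\mathbb Ee^{-\beta\tau}\ge\frac{\nu}{\beta+\nu}\;\mathbb E\int_0^T\lambda_c\,e^{-(\beta+\lambda_p+\lambda_c)t}\,dt .$$
The last expectation tends to one when $\lambda_c\to\infty$ and $\lambda_p/\lambda_c\to0$. $\square$
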